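\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\gCov}{\operatorname{gCov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{An Elementary Proof that the Gini Correlation\\ Characterizes Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Dang, Nguyen, Chen and Zhang that the Gini correlation of a random vector and a categorical variable lies in $[0,1]$ and vanishes exactly under independence. After a change of variables, the binomial series writes the between-group Gini variation as a sum of squared differences of moments. The moments are those of a bounded vector, so the Weierstrass approximation theorem settles the case of equality. Neither characteristic functions nor integral representations of the distance are used. The proof covers every dimension and every exponent $0<\alpha<2$ under the original moment condition, and it extends to separable Hilbert spaces.

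\vskip.2cm
\noindent{\bf Keywords:} Binomial series, Energy distance, Gini correlation, Stereographic projection
\end{abstract}

\section{Introduction}

A measure of dependence is most informative when its value zero means independence. For a numerical response and a categorical factor, the $R^2$ of the analysis of variance (ANOVA) lacks this property, since it compares only the group means. Dang, Nguyen, Chen and Zhang (2018) \cite{Dang18} replaced the variance by the Gini mean difference $\E\|\bi X-\bi X'\|^\alpha$ with $0<\alpha<2$. Their main result, Theorem 3.1 of \cite{Dang18}, shows that the resulting Gini correlation does characterize independence. The underlying decomposition of variation also appears in the DISCO analysis of Rizzo and Sz\'ekely (2010) \cite{Rizzo10}.

The difficult part of the theorem is that the between-group variation is positive whenever the groups differ. In \cite{Dang18} this is deduced from the Fourier formula for the energy distance, quoted from Sz\'ekely and Rizzo (2013) \cite{Szekely13}. Two other approaches are standard. For $\alpha=1$, Baringhaus and Franz (2004) \cite{Baringhaus04} average over one-dimensional projections. Following Schoenberg (1938) \cite{Schoenberg38}, one may instead integrate Gaussian kernels over their scale, as Henze and Jim\'enez-Gamero (2026) \cite{Henze26} do for a logarithmic Gini covariance. Each approach first represents the distance by an integral and then needs a uniqueness theorem for the associated transform.

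The proof given here replaces the integral by one power series, and the transform by ordinary moments on a cube. Its ingredients have earlier sources. Power series in the inner product were used on spheres by Schoenberg (1942) \cite{Schoenberg42}, and were combined with polynomial approximation by Steinwart (2001) \cite{Steinwart01}; see \cite{Bilyk18} for distance energies on spheres. Moving a power kernel by an inversion while reweighting the measure is the Kelvin transform of potential theory \cite{Landkof72}. The closest relative of our positivity step that we know is the direct proof by Monod (2018) \cite{Monod18} that fractional powers preserve kernels of hyperbolic type, which also rests on the signs of binomial coefficients. Reading energy statistics as distances between mean vectors is standard \cite{Lyons13,Sejdinovic13}. We have not seen these ideas combined into identity (\ref{key}) below, or into a proof of the present theorem.

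This combination provides three things.
\begin{itemize}
\item A one-page proof of the full theorem. Beyond basic integration theory, it needs only the binomial series and the Weierstrass theorem.
\item An explicit expression of the Gini correlation as a weighted average of ordinary $R^2$ coefficients.
\item Short derivations of the Hilbert space case and of the limit laws of the sample correlation.
\end{itemize}

Section \ref{sec:mot} fixes the notation and explains the idea. Section \ref{sec:main} contains the whole proof. It is compared with earlier proofs in Section \ref{sec:energy} and illustrated in Section \ref{sec:ex}. Section \ref{sec:inf} treats the sample correlation, and Section \ref{sec:con} concludes.

\section{Motivation}\label{sec:mot}

\subsection{Gini correlation}

Let $\bi X$ be a random vector in $\R^d$ with distribution $F$. Let $Y$ take the values $L_1,\dots,L_K$ with positive probabilities $p_1,\dots,p_K$. Write $F_k$ for the distribution of $\bi X$ given $Y=L_k$, and $\E_k$ for the corresponding expectation. Then $F=\sum_kp_kF_k$, and $\bi X$ and $Y$ are independent exactly when $F_k=F$ for all $k$. Fix $0<\alpha<2$ and set
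\[
\Delta=\iint\|\bi x-\bi x'\|^\alpha\,dF(\bi x)\,dF(\bi x'),\qquad
\Delta_k=\iint\|\bi x-\bi x'\|^\alpha\,dF_k(\bi x)\,dF_k(\bi x').
\]

\begin{definition}[\cite{Dang18}]
If $\E\|\bi X\|^\alpha<\infty$ and $\bi X$ is not almost surely constant, the Gini covariance and the Gini correlation are
\[
\gCov(\bi X,Y;\alpha)=\Delta-\sum_{k=1}^Kp_k\Delta_k,\qquad
\rho_g(\bi X,Y;\alpha)=\frac{\gCov(\bi X,Y;\alpha)}{\Delta}.
\]
\end{definition}

\subsection{Spherical representation}

Suppose first that the data lie on the unit sphere. There $\|\bi x-\bi x'\|^\alpha$ is a multiple of $(1-\bi x\cdot\bi x')^{\alpha/2}$. All nonconstant terms in the binomial series of this function have the same sign, and $\E(\bi X\cdot\bi X')^j$ is a sum of squared moments when $\bi X'$ is an independent copy of $\bi X$. On the sphere, then, the Gini covariance simply compares the moments of the groups.

Stereographic projection carries $\R^d$ to a sphere with one pole removed. It rescales distances by a weight at each endpoint, so the constant term of the series becomes a product of two weights and no longer cancels. The remedy is to subtract from each monomial its value at the pole. The product of weights is then replaced by their sum, which cancels from $\Delta-\sum_kp_k\Delta_k$.

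\section{Proposed Proof}

\subsection{Properties of the Gini Correlation}\label{sec:main}

The following is Theorem 3.1 of \cite{Dang18}. It is stated there for continuous $\bi X$, an assumption we do not need.

\begin{theorem}\label{main}
Let $0<\alpha<2$, let $Y$ be categorical, and let $\bi X$ be a random vector in $\R^d$, not almost surely constant, with $\E\|\bi X\|^\alpha<\infty$. Then:
\begin{enumerate}
\item $\rho_g(\bi X,Y;\alpha)\in[0,1]$.
\item $\rho_g(\bi X,Y;\alpha)=0$ exactly when $\bi X$ and $Y$ are independent.
\item $\rho_g(\bi X,Y;\alpha)=1$ exactly when every $F_k$ is a point mass.
\item $\rho_g(\bi X,Y;\alpha)$ is unchanged when $\bi X$ is replaced by $aO\bi X+\bi b$, where $a\ne0$, $O$ is orthogonal and $\bi b\in\R^d$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
The moment condition makes $\Delta$ and all $\Delta_k$ finite. A Gini mean difference is zero exactly when two independent copies agree almost surely, that is, for a point mass. This gives $\Delta>0$, $\rho_g\le1$ and Property 3. The map in Property 4 multiplies $\Delta$ and every $\Delta_k$ by $|a|^\alpha$. Independence gives $\Delta_k=\Delta$, hence $\gCov=0$. It remains to show that $\gCov\ge0$, and that $\gCov=0$ forces $F_k=F$ for all $k$.

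\medskip\noindent{\it Step 1: expand the distance.}
Put $\beta=\alpha/2\in(0,1)$. The binomial series reads
\begin{equation}\label{binom}
\sum_{j\ge1}c_jt^j=1-(1-t)^\beta,\qquad c_j=\frac{\beta(1-\beta)\cdots(j-1-\beta)}{j!}>0.
\end{equation}
Letting $t\uparrow1$ gives $\sum_jc_j=1$, so (\ref{binom}) holds on all of $[-1,1]$. Number the coordinates of $\R^{d+2}$ from $0$ to $d+1$, and define
\[
w(\bi x)=1+\|\bi x\|^2,\qquad
\bi u(\bi x)=\frac{(1,\ \sqrt2\,\bi x,\ \|\bi x\|^2)}{w(\bi x)},\qquad
\bi e=(0,\dots,0,1).
\]
Write $w,\bi u$ for the values at $\bi x$ and $w',\bi u'$ for those at $\bi x'$. Multiplying out,
\begin{equation}\label{stereo}
1-\bi u\cdot\bi u'=\frac{\|\bi x-\bi x'\|^2}{ww'},\qquad 1-\bi u\cdot\bi e=\frac1w.
\end{equation}
In particular, $\bi u$ is a unit vector. For each tuple $I=(i_1,\dots,i_j)\in\{0,\dots,d+1\}^j$, $j\ge1$, let $u_I=u_{i_1}\cdots u_{i_j}$, define $e_I$ likewise, and set
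\[
c_I=c_j,\qquad f_I(\bi x)=w^\beta\,(u_I-e_I).
\]
For unit vectors $\bi v,\bi v'$, the products $v_Iv'_I$ over tuples of length $j$ sum to $(\bi v\cdot\bi v')^j$, and their absolute values sum to $(\sum_i|v_iv_i'|)^j\le1$. Hence $\sum_Ic_Iv_Iv'_I=1-(1-\bi v\cdot\bi v')^\beta$, with absolute convergence. Applying this to each of the four terms of the product gives
\[
\sum_Ic_I(u_I-e_I)(u'_I-e_I)=(1-\bi u\cdot\bi e)^\beta+(1-\bi u'\cdot\bi e)^\beta-(1-\bi u\cdot\bi u')^\beta.
\]
Multiply by $(ww')^\beta$ and use (\ref{stereo}):
\begin{equation}\label{key}
\sum_Ic_If_I(\bi x)f_I(\bi x')=w(\bi x)^\beta+w(\bi x')^\beta-\|\bi x-\bi x'\|^\alpha.
\end{equation}

\medskip\noindent{\it Step 2: take expectations.}
On the diagonal, (\ref{key}) says $\sum_Ic_If_I^2=2w^\beta$. So the absolute values of the terms in (\ref{key}) sum to at most $w(\bi x)^\beta+w(\bi x')^\beta$, which is integrable because $w(\bi x)^\beta\le1+\|\bi x\|^\alpha$. We may therefore integrate term by term against $F\times F$ and $F_k\times F_k$:
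\[
\Delta=2\,\E w^\beta-\sum_Ic_I(\E f_I)^2,\qquad
\Delta_k=2\,\E_kw^\beta-\sum_Ic_I(\E_kf_I)^2,
\]
where the functions are evaluated at $\bi X$. Since $\E=\sum_kp_k\E_k$, subtraction yields
\begin{equation}\label{squares}
\gCov(\bi X,Y;\alpha)=\sum_Ic_I\sum_{k=1}^Kp_k\,(\E_kf_I-\E f_I)^2\ \ge\ 0.
\end{equation}

\medskip\noindent{\it Step 3: compare moments.}
If $\gCov=0$, then $\E_kf_I=\E f_I$ for all $I$ and $k$. Take $I=(0,J)$, where $J$ is any tuple, possibly empty. As $u_0=1/w$ and $e_0=0$, we have $f_I=w^{\beta-1}u_J$, with $u_\emptyset=1$. Thus the finite measures $w^{\beta-1}dF_k$ and $w^{\beta-1}dF$ give the same integral to every polynomial in $\bi u$. By the Weierstrass theorem, polynomials are uniformly dense in the continuous functions on $[-1,1]^{d+2}$, so the two measures have the same image under $\bi u$. Since $\bi x=(u_1,\dots,u_d)/(\sqrt2\,u_0)$, the measures themselves are equal. Dividing by $w^{\beta-1}>0$ gives $F_k=F$. \hfill$\square$

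\medskip
Two further facts can be read from the proof.

\begin{remark}
Step 2 gives $\Delta=\sum_Ic_I\Var f_I(\bi X)$, and the inner sum in (\ref{squares}) is the between-group variance of $f_I(\bi X)$. Hence $\rho_g$ is the average of the ANOVA coefficients $R^2$ of the nonconstant responses $f_I(\bi X)$, with weights $c_I\Var f_I(\bi X)/\Delta$.
\end{remark}

\begin{remark}\label{hilbert}
The theorem also holds when $\bi X$ takes values in the separable Hilbert space $\ell^2$. Steps 1 and 2 are unchanged, with $\bi u$ in $\R\oplus\ell^2\oplus\R$. In Step 3, apply the Weierstrass theorem to $(u_0,\dots,u_m)$ for each $m$. The two finite measures then agree on all Borel sets depending on finitely many coordinates. These sets form an algebra generating the Borel $\sigma$-field, so the measures are equal.
\end{remark}

\subsection{Connection to the Energy Distance}\label{sec:energy}

The positivity of the energy distance, which \cite{Dang18} takes as an input, is a consequence of (\ref{key}). Let $P$ and $Q$ be distributions with finite moments of order $\alpha$. Integrating (\ref{key}) against $(P-Q)\times(P-Q)$ shows that their energy distance is
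\[
-\iint\|\bi x-\bi x'\|^\alpha\,d(P-Q)(\bi x)\,d(P-Q)(\bi x')=\sum_Ic_I\Big(\int f_I\,dP-\int f_I\,dQ\Big)^2.
\]
By Step 3, it vanishes only for $P=Q$.

The shortest earlier proof that we know for all $0<\alpha<2$ starts from
\[
\|\bi x\|^\alpha=C(d,\alpha)\int_{\R^d}\frac{1-\cos(\bi t\cdot\bi x)}{\|\bi t\|^{d+\alpha}}\,d\bi t .
\]
The constant need not be computed. One must still check that the integral converges at zero and at infinity, identify it by rotation and scaling, and pass from almost everywhere to everywhere equality of characteristic functions. One then invokes their uniqueness theorem, whose usual proofs require Fourier inversion, or Weierstrass approximation together with a truncation of the tails. The Gaussian approach needs an integral over scales, a second representation to show that the Gaussian kernel is positive definite, and then a uniqueness argument, such as the one for Laplace transforms in \cite{Henze26}. The projection approach ends with the Cram\'er--Wold theorem.

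In the present proof, the representation is algebra applied to a scalar Taylor series. Uniqueness is needed only in its simplest form, for moments on a cube, because $\bi u$ is bounded from the start. The dimension also plays no role. The Fourier integral above has no meaning in $\ell^2$, and the corresponding Hilbert space results were obtained through additional Gaussian constructions by Lyons (2013) \cite{Lyons13}, Dehling et al.\ (2018) \cite{Dehling18} and Janson (2019) \cite{Janson19}. Here Remark \ref{hilbert} suffices.

\subsection{Examples}\label{sec:ex}

\noindent{\bf Example 1.} At the excluded value $\alpha=2$, we have $c_1=1$ and $c_j=0$ for $j\ge2$. The surviving functions $f_I$ are the coordinates of $(1,\sqrt2\,\bi x,-1)$, and (\ref{squares}) becomes
\[
\gCov(\bi X,Y;2)=2\sum_kp_k\|\E_k\bi X-\E\bi X\|^2.
\]
This is classical ANOVA. The role of $\alpha<2$ is to make every $c_j$ positive.

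\medskip\noindent{\bf Example 2.} Let $K=2$ and $F_k=N(0,\sigma_k^2)$ with $0<\sigma_1<\sigma_2$, so that $R^2=0$. For a standard normal $\xi$, the single term $I=(0)$ of (\ref{squares}) gives
\[
\gCov(X,Y;\alpha)\ge\beta\,p_1p_2\Big\{\E(1+\sigma_1^2\xi^2)^{\beta-1}-\E(1+\sigma_2^2\xi^2)^{\beta-1}\Big\}^2>0.
\]

\section{Inference}\label{sec:inf}

This section is not needed for Theorem \ref{main}. It shows that (\ref{key}) also gives the large-sample theory, without projections of $V$-statistics. For $n$ independent copies $(\bi X_i,Y_i)$ of $(\bi X,Y)$, let $\hat\rho_g$ be the Gini correlation of the empirical distribution. This is the $V$-estimator of \cite{Dang18}. Empty groups are omitted, and $\hat\rho_g=0$ if all $\bi X_i$ coincide. Almost surely neither occurs for large $n$.

Let $\phi(\bi x)=(\sqrt{c_I}\,f_I(\bi x))_I$. By (\ref{key}), $\phi$ maps into $\ell^2$ and
\[
\|\phi(\bi x)\|^2=2w(\bi x)^\beta,\qquad\|\phi(\bi x)-\phi(\bi x')\|^2=2\|\bi x-\bi x'\|^\alpha.
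\]
Put $Z=\phi(\bi X)$, $m=\E Z$, $m_k=\E_kZ$, $A=\|Z-m\|^2$ and $B=\|Z-\E(Z\mid Y)\|^2$. Then $\E A=\Delta$ and $\E B=\sum_kp_k\Delta_k$. We use the strong law and the central limit theorem in a separable Hilbert space \cite{Ledoux91}: for independent, identically distributed, centered elements with finite second moment, the average tends to zero almost surely, and $\sqrt n$ times the average converges in law to a centered Gaussian element with the same covariance.

\begin{theorem}\label{limits}
Under the assumptions of Theorem \ref{main}, with $K\ge2$:
\begin{enumerate}
\item $\hat\rho_g\to\rho_g$ almost surely.
\item If $\E\|\bi X\|^{2\alpha}<\infty$, then $\sqrt n(\hat\rho_g-\rho_g)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\Var\{(1-\rho_g)A-B\}/\Delta^2$ may be zero.
\item If $\rho_g=0$, then $n\hat\rho_g$ converges in law to $\Delta^{-1}\sum_s\lambda_sQ_s$. Here the $\lambda_s$ are the eigenvalues of the covariance operator of $Z$, and the $Q_s$ are independent $\chi^2_{K-1}$ variables.
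\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Let hats denote empirical quantities and bars sample averages. The usual identities for sums of squares give
\begin{equation}\label{sample}
\hat\Delta=\bar A-\|\hat m-m\|^2,\qquad
\sum_k\hat p_k\hat\Delta_k=\bar B-\sum_k\hat p_k\|\hat m_k-m_k\|^2.
\end{equation}
Put $S_k=n^{-1/2}\sum_i\mathbf 1\{Y_i=L_k\}(Z_i-m_k)$, so that $\hat m_k-m_k=S_k/(\sqrt n\,\hat p_k)$. The subtracted terms in (\ref{sample}) tend to zero almost surely and are $O_P(1/n)$. Part 1 follows, and
\[
\hat\rho_g-\rho_g=\{(1-\rho_g)\bar A-\bar B\}/\hat\Delta+O_P(1/n).
\]
The variable $(1-\rho_g)A-B$ is centered, and it has finite variance if $\E\|\bi X\|^{2\alpha}<\infty$. This proves Part 2.

If $\rho_g=0$, then $Z$ is independent of $Y$ by Theorem \ref{main}. Hence $A=B$, and (\ref{sample}) gives
\[
n\hat\Delta\hat\rho_g=\sum_k\|S_k\|^2/\hat p_k-\Big\|\sum_kS_k\Big\|^2.
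\]
The $S_k$ have zero cross-covariances. They therefore converge jointly in law to $\sqrt{p_k}\,G_k$, where the $G_k$ are independent centered Gaussian elements with the covariance of $Z$. The limit of the last display is $\sum_k\|G_k\|^2-\|\sum_k\sqrt{p_k}\,G_k\|^2$. Apply to $(G_1,\dots,G_K)$ an orthogonal matrix with last row $(\sqrt{p_1},\dots,\sqrt{p_K})$. This preserves the joint law, so the limit is distributed as $\sum_{k<K}\|G_k\|^2$, that is, as $\sum_s\lambda_sQ_s$. \hfill$\square$

\begin{remark}
These limits differ from the expressions in Theorems 4.2 and 4.3 of the arXiv version of \cite{Dang18}. The variance in Part 2 includes the fluctuations of $\hat\Delta$ and $\hat p_k$. As a check on Part 3, for two-valued $X$ the statistic $n\hat\rho_g$ is Pearson's statistic for a $2\times K$ table, and the limit reduces to $\chi^2_{K-1}$. Limits of this form are known for related statistics; see, for example, \cite[Section 4.2]{Henze26}.
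\end{remark}

\section{Conclusion and Future Work}\label{sec:con}

Identity (\ref{key}) reduces the Gini correlation to ordinary ANOVA for countably many explicit responses. Nonnegativity holds because a between-group variance is nonnegative. Zero correlation implies independence because the means of these responses determine the distribution.

The individual responses depend on the choice of origin and scale, although $\rho_g$ does not. It would be useful to know which choice makes (\ref{squares}) converge fastest, and whether its first few terms give a practical approximation to $\hat\rho_g$ in time linear in $n$.

\end{document}
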